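# Federated Learning with Feature Reconstruction under Memory Resets: The Minimax Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—FedSFR, due to Huh, Kim and Choi, trains semantic communication modules by combining compressed updates, error feedback and server-side feature reconstruction (FR). A client that uploads features has its error memory reset. The main theorem for FedSFR asserts an $\mathcal O(1/\sqrt T)$ rate, with no speedup in clients or local steps. We show that the reset invalidates this theorem, and we determine the optimal rate under resets. Suppose that in each round $n$ clients draw $E_c$ stochastic gradients each, upload $B_\Sigma$ bits in total, and $K_o$ of them are reset. For large horizon $T$ and dimension $D$, the minimax expected squared gradient norm is, up to absolute constants,

$$
\sqrt{\frac{\beta\Delta\sigma^2}{nE_cT}\Big(1+\frac{K_oD}{B_\Sigma}\Big)},
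$$

where $\beta$ is the smoothness constant, $\Delta$ the initial gap and $\sigma^2$ the gradient variance. A single-loop modification of FedSFR attains this rate on heterogeneous data. The lower bound holds for all randomized protocols, whatever their encoders or FR losses.

**Index Terms**—Federated learning, feature reconstruction, error feedback, memory reset, minimax rate.

## I. Introduction

In image semantic communication, agents share a neural encoder and decoder that must be retrained as their data change. Federated learning (FL) lets a parameter server (PS) coordinate this training without collecting the images. Because the uplink is narrow, clients compress their updates. They keep the unsent part in an error memory and add it to later updates [2], [3].

FedSFR [1] gives a second role to clients with poor channels. Such a client uploads encoder features, on which the PS runs a feature reconstruction (FR) step, and its error memory is set to zero. Theorem 1 of [1] bounds the average squared gradient norm by $\mathcal O(1/\sqrt T)$. Its proof uses the usual conservation law of error feedback: whatever has not been sent is still in memory. A reset breaks this law.

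In FedSFR the reset is a design choice. In other systems it is imposed, for example when a device discards its state between sessions. We determine its cost in either case. The cost is governed by the number of memory coordinates erased per uploaded bit.

### A. Related Works

*1) Compressed Federated Optimization:* Li and Li [4] and Redie et al. [5] analyze error feedback with local steps and partial participation. EF21-SGDM [6], EControl [7] and SCAFCOM [8] remove the compression ratio from the leading term without bounding data heterogeneity. All three keep private client state throughout training. SCALLION [8] uses only state that the PS can reproduce, so it can run under resets. However, the full compression ratio multiplies its variance. Deterministic decay of the memory is studied in [9] for statistical inference. Follow-ups to FedSFR address privacy [10] and role assignment [11].

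*2) Lower Bounds:* Arjevani et al. [12], building on Carmon et al. [13], show that $Q$ stochastic gradients cannot give an error below order $\sqrt{\beta\Delta\sigma^2/Q}$. He et al. [14] add a lower-order compression term for zero-respecting algorithms. For convex problems in which each gradient is quantized once and then discarded, the bit budget is known to enter the leading term [15]–[17]. These results do not treat memory with a limited lifetime.

### B. Contributions

- We give an instance that meets the hypotheses of [1, Theorem 1] and on which FedSFR does not converge (Proposition 1).
- We propose FedSFR with tracking (FedSFR-T). It converges at every reset frequency, with linear speedup in clients and local steps (Theorem 1). Its variance factor interpolates between those of SCAFCOM and SCALLION, and improves on SCALLION's whenever a vanishing fraction of compressed uploads is followed by a reset.
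- Theorem 1 admits client and server learning rates of order $T^{-1/4}$, compared with $T^{-1/2}$ and $T^{-3/4}$ in [1].
- We prove a lower bound for all protocols and for arbitrary schedules of budgets and resets (Theorem 2). On memoryless schedules, including that of FedSFR, it matches Theorem 1 without logarithmic factors (Corollary 1).

The closest algorithm is EControl [7], in which one message also drives both an error memory and a reference vector. Reference vectors go back to DIANA [18]. EControl damps the memory, whereas we damp the reference update and calibrate it to the reset frequency. Our lower bound starts from the randomly rotated chain and rarely informative oracle of [12]. We add gates that hide the next link until a query has constant correlation with the current hidden direction, so that each link costs order $D$ bits.

## II. System Model

### A. Image Semantic Communication

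The encoder and decoder parameters form a vector $\boldsymbol w\in\mathbb R^D$. Client $k\in\{1,\dots,K\}$ has a reconstruction loss $F_k$, and the objective is $F=\sum_kp_kF_k$ for a probability vector $\mathbf p$. As in the convergence analysis of [1], the losses are accessed only through stochastic gradients. All vector norms are Euclidean.

### B. Federated Learning

In round $t$, a participating client starts from the broadcast model $\boldsymbol w_k^{(t,0)}=\boldsymbol w^{(t)}$ and runs

$$
\boldsymbol w_k^{(t,i+1)}=\boldsymbol w_k^{(t,i)}-\eta_c\mathbf g_k^{(t,i)},\qquad 0\le i<E_c, \tag{1}
$$

where $\mathbf g_k^{(t,i)}$ is a stochastic gradient of $F_k$ at $\boldsymbol w_k^{(t,i)}$.

FedSFR uses disjoint, uniformly random sets $\mathcal A_m^{(t)}$ and $\mathcal A_o^{(t)}$ of sizes $K_m$ and $K_o$. A client in $\mathcal A_m^{(t)}$ sends $\bar{\mathbf g}_k^{(t)}=\mathsf{Compress}(\mathbf m_k^{(t)}+\eta_c\sum_i\mathbf g_k^{(t,i)})$ and keeps the residual as $\mathbf m_k^{(t+1)}$. The compressor satisfies

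$$
\mathbb E\|\mathbf v-\mathsf{Compress}(\mathbf v)\|^2\le(1-\nu)\|\mathbf v\|^2,\qquad 0<\nu\le1. \tag{2}
$$

A client in $\mathcal A_o^{(t)}$ sends features and sets $\mathbf m_k^{(t+1)}=\mathbf 0$. The PS computes

$$
\boldsymbol w^{(t+1)}=\boldsymbol w^{(t)}-\frac K{K_m}\sum_{k\in\mathcal A_m^{(t)}}p_k\bar{\mathbf g}_k^{(t)}-\mathbf d^{(t)},
$$

where $\mathbf d^{(t)}$ is $\eta_s$ times the sum of $E_s$ stochastic FR gradients.

### C. Schedules

We allow more general channel behavior. In a *memoryless schedule*, each round assigns $n$ distinct clients uniformly at random to $n$ slots. Each slot draws a state from its own fixed law. The state specifies a bit budget $B$, a compression parameter $\nu\in[0,1]$, and a flag $o\in\{0,1\}$ indicating a reset after the upload. All these draws are independent of one another and of the remaining randomness.

FedSFR has $K_m$ slots with $o=0$ and $K_o$ slots with $o=1$. Independent fading, with a reset whenever the capacity is below a threshold, is another example.

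In general, let $K_o=\mathbb E\sum_io_i$, $B_\Sigma=\mathbb E\sum_iB_i$ and $\nu_\Sigma=\mathbb E\sum_i\nu_i>0$, with sums over the slots. Define

$$
a=\frac{\nu_\Sigma}K,\qquad b=\frac1K\,\mathbb E\sum_{i=1}^n\big(o_i+(1-o_i)\nu_i\big),\qquad \Lambda=\frac ba. \tag{3}
$$

Then $a\le b\le n/K$ and $1\le\Lambda\le1+K_o/\nu_\Sigma$.

## III. Proposed FedSFR-T Algorithm

### A. Proportional Compression

Call a random map $\mathcal C$ *$\nu$-proportional* if, for all $\mathbf v$,

$$
\mathbb E\,\mathcal C(\mathbf v)=\nu\mathbf v,\qquad \mathbb E\|\mathcal C(\mathbf v)\|^2\le\nu\|\mathbf v\|^2. \tag{4}
$$

Expanding the square shows that (4) implies the inequality in (2). The expected residual is parallel to the input, so erasing it shrinks the signal without changing its direction. Keeping $S$ random coordinates is $(S/D)$-proportional. The zero map is $0$-proportional and describes a client that sends only features.

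Any compressor allowed in [1] can be made proportional. We use rotation and rescaling, as DRIVE [19] does for sign quantization.

**Lemma 1.** *Let $\mathsf{Compress}$ satisfy (2). Let $\mathbf U$ be a Haar-distributed orthogonal matrix shared with the PS, and let $\kappa_1=\mathbb E\langle\mathsf{Compress}(\mathbf u),\mathbf u\rangle$ for a uniform unit vector $\mathbf u$. Then*

$$
\mathcal C(\mathbf v)=\frac{\nu\|\mathbf v\|}{\kappa_1}\,\mathbf U^{\mathsf T}\mathsf{Compress}\Big(\frac{\mathbf U\mathbf v}{\|\mathbf v\|}\Big),\qquad\mathcal C(\mathbf 0)=\mathbf 0,
$$

*is $\nu$-proportional.*

*Proof:* Let $\kappa_2=\mathbb E\|\mathsf{Compress}(\mathbf u)\|^2$. By (2), $2\kappa_1\ge\nu+\kappa_2$, so $\kappa_1>0$ and $\kappa_1^2\ge\nu\kappa_2$. The mean of $\mathcal C(\mathbf v)$ is fixed by every orthogonal map that fixes $\mathbf v$, so it is a multiple of $\mathbf v$. Its inner product with $\mathbf v$ is $\nu\|\mathbf v\|^2$. The second moment is $\nu^2\kappa_2\|\mathbf v\|^2/\kappa_1^2\le\nu\|\mathbf v\|^2$. ∎

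### B. Algorithm Description

The PS keeps a base model $\boldsymbol x^{(t)}$ and a reference $\mathbf h_k^{(t)}$ for each client. Initially $\boldsymbol x^{(0)}=\boldsymbol w^{(0)}$ and $\mathbf h_k^{(0)}=\mathbf m_k^{(0)}=\mathbf 0$. The parameters are $\alpha,\gamma>0$ and $\lambda\in[0,1]$. A round has five steps.

1. Each participant downloads $\boldsymbol w^{(t)}$ and $\mathbf h_k^{(t)}$, runs (1), and forms
$$
\mathbf q_k^{(t)}=\frac1{E_c}\sum_{i=0}^{E_c-1}\mathbf g_k^{(t,i)}-\mathbf h_k^{(t)},\qquad\mathbf v_k^{(t)}=\mathbf m_k^{(t)}+\mathbf q_k^{(t)}.
$$
2. It uploads $\mathbf c_k^{(t)}=\mathcal C(\mathbf v_k^{(t)})$ together with any features. Here $\mathcal C$ uses fresh randomness and is $\nu$-proportional for the $\nu$ of its slot. It sets $\mathbf m_k^{(t+1)}=(1-o)(\mathbf v_k^{(t)}-\mathbf c_k^{(t)})$. Idle clients have $\mathbf c_k^{(t)}=\mathbf 0$ and keep their memory.
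3. The PS sets
$$
\mathbf h_k^{(t+1)}=\mathbf h_k^{(t)}+\alpha\mathbf c_k^{(t)},\qquad\boldsymbol x^{(t+\frac12)}=\boldsymbol x^{(t)}-\gamma\sum_kp_k\mathbf h_k^{(t+1)}.
$$
4. The PS runs FR from $\boldsymbol x^{(t+\frac12)}$ and obtains $\boldsymbol w^{(t+1)}=\boldsymbol x^{(t+\frac12)}-\mathbf d^{(t)}$.
5. It broadcasts $\boldsymbol w^{(t+1)}$ and stores $\boldsymbol x^{(t+1)}=\boldsymbol x^{(t+\frac12)}-\lambda\mathbf d^{(t)}$.

With $\lambda=1$, FR steps accumulate as in FedSFR. With $\lambda=0$, each broadcast model receives one fresh FR refinement. The only private state of a client is $\mathbf m_k$.

## IV. Convergence Analysis

**Assumption 1.** Each $F_k$ is $\beta$-smooth, and $F(\boldsymbol w^{(0)})-\inf F\le\Delta$.

**Assumption 2.** Each client gradient uses fresh independent randomness, is unbiased, and has variance at most $\sigma^2$.

**Assumption 3.** Client gradients and FR gradients have second moments at most $G^2$ and $G_s^2$, respectively.

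We take $\beta,\Delta,\sigma>0$. These are the assumptions of [1], where one may set $\sigma=G$.

### A. Effect of Resets on FedSFR

**Proposition 1.** *Let $K_m,K_o\ge1$, $p_k=1/K$, $E_c=1$ and $D=2$. Let $\mathsf{Compress}$ be top-1 sparsification, which satisfies (2) with $\nu=1/2$. There is an instance with identical clients, satisfying Assumptions 1–3, with the following property. For any deterministic rates $\eta_c^{(t)}\in[\eta,1.1\eta]$ with $\eta=\Theta(T^{-1/2})$, any $\eta_s=\mathcal O(T^{-3/4})$, and any FR gradients obeying Assumption 3, FedSFR satisfies*

$$
\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\boldsymbol w^{(t)})\|^2>0.
$$

*Proof:* Let $F_k(\boldsymbol w)=f(w_1)$, where $f'(w)$ is the projection of $w$ onto $[-\frac12,\frac12]$. The gradient noise is $(-1,2)$ or $(-1,-2)$ with probability $5/12$ each, and $(5,0)$ with probability $1/6$.

We claim that every memory has at most one nonzero entry, has norm at most $2.2\eta$, and has a nonpositive first entry. This holds at initialization and after a reset.

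- Under noise $(-1,\pm2)$, the first entry of the compressor input is negative. The retained entry is no larger in magnitude than an entry at which the old memory was zero, and that entry has magnitude at most $2.2\eta$.
- Under noise $(5,0)$, the first entry is at least $4.5\eta-2.2\eta>2.2\eta$. It is therefore sent, and the second entry is unchanged.

This proves the claim. Moreover, suppose a client is reset in round $t-2$ and lies in $\mathcal A_m^{(t-1)}$ with noise $(-1,\pm2)$. Then $m_{k,1}^{(t)}\le-\eta/2$. Hence

$$
\ell^{(t)}=-\frac{K_o}{KK_m\eta}\sum_km_{k,1}^{(t)}
$$

is nonnegative and bounded, and $\mathbb E\ell^{(t)}\ge\frac5{12}(K_o/K)^2$ for $t\ge2$.

Put $y^{(t)}=w_1^{(t)}-\frac1{K_m}\sum_km_{k,1}^{(t)}$. The update rules give

$$
y^{(t+1)}-y^{(t)}=-\frac{\eta_c^{(t)}}{K_m}\sum_{k\in\mathcal A_m^{(t)}}g_{k,1}^{(t,0)}+\frac1{K_m}\sum_{k\in\mathcal A_o^{(t)}}m_{k,1}^{(t)}-d_1^{(t)}. \tag{5}
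$$

The first two terms are $\mathcal O(\eta)$, and their sum has conditional mean $-\eta_c^{(t)}f'(w_1^{(t)})-\eta\ell^{(t)}$. Apply Taylor's formula to $\tanh y^{(t)}$ and telescope. For an independent uniform $\tau\in\{0,\dots,T-1\}$,

$$
\mathbb E\Big[\operatorname{sech}^2(y^{(\tau)})\Big(\frac{\eta_c^{(\tau)}}\eta f'(w_1^{(\tau)})+\ell^{(\tau)}\Big)\Big]=\mathcal O\Big(\frac1{\eta T}+\eta+\frac{\eta_s}\eta\Big)\to0.
$$

Suppose $\mathbb Ef'(w_1^{(\tau)})^2\to0$ along a subsequence. Then $w_1^{(\tau)}$ and $y^{(\tau)}$ tend to zero in probability. Along that subsequence, the left side has lower limit at least $\frac5{12}(K_o/K)^2$, a contradiction. ∎

The second sum in (5) is the term missing from the virtual-sequence identity in [1, Appendix A]. Thus the algorithm has to change if the theorem is to hold under its stated assumptions.

### B. Convergence Rate of FedSFR-T

**Theorem 1.** *There are absolute constants $c_0\in(0,\frac14]$ and $C$ with the following property. Under Assumptions 1–3 and any memoryless schedule, run FedSFR-T with*

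$$
\theta=\min\Big\{c_0a,\ \sqrt{\frac{\beta\Delta\,nE_c}{K\|\mathbf p\|^2\Lambda\sigma^2T}}\Big\},\qquad\alpha=\frac{\theta\Lambda K}n,\qquad\gamma=\frac{c_0\theta}\beta .
$$

*Then, for every $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\boldsymbol w^{(t)})\|^2\le C\left(\sqrt{\frac{K\|\mathbf p\|^2\Lambda\,\beta\Delta\sigma^2}{nE_cT}}+\frac{K(\beta\Delta+Z)}{\nu_\Sigma T}+\Gamma\right), \tag{6}
$$

*where*

$$
Z=\sum_kp_k^2\|\nabla F_k(\boldsymbol w^{(0)})\|^2,\qquad
\Gamma=\beta^2\eta_c^2(E_c-1)^2G^2+\beta^2\Big(1+\frac{\lambda^2}{\theta^2}\Big)\eta_s^2E_s^2G_s^2 .
$$

*Proof:* See Appendix A. ∎

For equal weights, $K\|\mathbf p\|^2=1$. For large $T$, $\theta$ has order $T^{-1/2}$. Hence $\Gamma=\mathcal O(T^{-1/2})$ whenever

$$
\eta_c=\mathcal O(T^{-1/4}),\qquad\eta_s=\mathcal O(T^{-1/4}),\qquad\lambda\eta_s=\mathcal O(T^{-3/4}).
$$

The rates of [1] are included with $\lambda=1$. If each $\mathcal O$ is replaced by $o$, then $\Gamma$ is of lower order than the first term.

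The proof uses $G$ only to bound the distance traveled in (1). The bound on client gradients can therefore be dropped if $E_c=1$, or if the steps in (1) are clipped to length $\eta_cG$ while $\mathbf q_k$ uses the unclipped gradients. Heterogeneity then enters only through $Z$.

The table compares leading terms for equal weights and a common $\nu$, omitting absolute constants. For SCALLION, the unbiased compressor is $\mathcal C/\nu$.

| Method | Coefficient of $\sqrt{\beta\Delta/T}$ | Resets |
|---|---|---|
| FedSFR, as claimed in [1] | at least $E_cG\sqrt{K/K_m}$ | bound fails |
| SCAFCOM [8] | $\sigma/\sqrt{nE_c}$ | not covered |
| SCALLION [8] | $\sigma/\sqrt{\nu nE_c}$ | any frequency, if the PS stores its control variates |
| Theorem 1 | $\dfrac{\sigma}{\sqrt{nE_c}}\sqrt{1+\dfrac{K_o}n\cdot\dfrac{1-\nu}\nu}$ | any frequency |

The gain over SCALLION has order $\sqrt{\min\{1/\nu,\,n/K_o\}}$.

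### C. Optimality

A *protocol* is any procedure of the following form.

- All parties share unlimited randomness, and the downlink is unconstrained.
- A participant makes $E_c$ adaptive gradient queries at points of its choice. It then uploads $B$ bits, which may be any function of what it knows.
- There is no other access to the losses and no communication between clients.
- Storage and computation are unlimited, but a reset erases the client's private state.
- After $T$ rounds, the PS outputs a point $\hat{\boldsymbol w}$.

This includes features computed from a local model, arbitrary FR steps, and the output of a uniformly chosen iterate.

For the lower bound, the schedule need not be memoryless. It is any sequence of $n$ participants per round, budgets in $[B_{\min},D]$ with $B_{\min}\ge1$, and resets, drawn independently of everything else. The protocol may know it in advance.

Let $Q=nE_cT$. For query $i$, let $W_i$ be the number of bits that the querying client uploads from that round through its next reset, or through the end of training if it is not reset again. Define the effective sample size

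$$
Q_{\rm eff}=\mathbb E\sum_{i=1}^Q\min\{1,W_i/D\}.
$$

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Suppose that $Q_{\rm eff}\le Q_*\le Q$ and*

$$
Q_*\ge C\max\Big\{\frac{\sigma^2}{\beta\Delta},\ \frac{\beta\Delta}{\sigma^2}\Big(\frac{E_cD}{B_{\min}}\Big)^2\Big\},\qquad D\ge CQ\log(2Q). \tag{7}
$$

*For every protocol there is an instance with identical clients, satisfying Assumptions 1 and 2 and the client part of Assumption 3 with $G^2=\sigma^2+\beta\Delta$, on which*

$$
\mathbb E\|\nabla F(\hat{\boldsymbol w})\|^2\ge c\sqrt{\beta\Delta\sigma^2/Q_*}.
$$

*Proof:* See Appendix B. ∎

**Corollary 1.** *Consider equal weights, a memoryless schedule with budgets in $[B_{\min},D]$, and $G^2\ge\sigma^2+\beta\Delta$. There is a $T_0$, depending only on $\beta,\Delta,\sigma,G,K,E_c$ and $D/B_{\min}$, such that for $T\ge T_0$ and $D\ge CQ\log(2Q)$,*

$$
\inf_{\rm protocols}\ \sup_{\rm instances}\mathbb E\|\nabla F(\hat{\boldsymbol w})\|^2=\Theta\left(\sqrt{\frac{\beta\Delta\sigma^2}{nE_cT}\Big(1+\frac{K_oD}{B_\Sigma}\Big)}\right). \tag{8}
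$$

*The supremum is over losses and client gradients satisfying Assumptions 1–3, and the implied constants are absolute. FedSFR-T attains (8) while leaving half of every budget free for features.*

*Proof:* See Appendix D. ∎

Compression therefore preserves the order of the uncompressed rate exactly when $K_oD=\mathcal O(B_\Sigma)$. Equivalently, a client must upload on average at least a constant number of bits per coordinate between resets. This is a worst-case statement, and it does not exclude gains from FR on particular image distributions.

## V. Conclusion

The memory reset of FedSFR can prevent convergence. Proportional compression and a calibrated reference update restore it, with linear speedup and larger admissible learning rates. In high dimension and over long horizons, resets multiply the effective variance by order $1+K_oD/B_\Sigma$, and no protocol does better. The algorithm needs shared randomness and one stored vector per client at the PS. We do not claim that the $1/T$ term in (6) is optimal, and we have not tested the algorithm experimentally.

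## Appendix A: Proof of Theorem 1

The symbol $\lesssim$ hides absolute constants that do not depend on $c_0$. For a random sequence, put $\|\mathbf X\|_T^2=\frac1T\sum_t\mathbb E\|\mathbf X^{(t)}\|^2$. The sum runs over $0\le t\le T$ for state sequences ($\mathbf X$ in Lemma 2, and $\mathbf e,\mathbf m,\mathbf z$ below), and over $0\le t<T$ otherwise.

**Lemma 2.** *Let $\mathbf X^{(t+1)}=(1-\tau)\mathbf X^{(t)}+\mathbf A^{(t)}+\mathbf N^{(t)}$, where $0<\tau\le1$, $\mathbf X^{(0)}$ is deterministic, and $\mathbf N$ is a martingale difference sequence. Then*

$$
\|\mathbf X\|_T\le\frac{\|\mathbf X^{(0)}\|}{\sqrt{\tau T}}+\frac{\|\mathbf A\|_T}\tau+\frac{\|\mathbf N\|_T}{\sqrt\tau}.
$$

*Proof:* Unroll the recursion into three parts. For the part containing $\mathbf A$, use Minkowski's inequality and $\sum_{j\ge0}(1-\tau)^j=1/\tau$. For the other two, use $\sum_{j\ge0}(1-\tau)^{2j}\le1/\tau$ and the orthogonality of martingale differences. ∎

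The next lemma is a form of Hoeffding's variance formula for permutation sums [20].

**Lemma 3.** *Let $\pi$ be a uniform permutation of $\{1,\dots,K\}$. Suppose that, given $\pi$, the vectors $\mathbf X_k$ are independent and the law of $\mathbf X_k$ depends only on $k$ and $\pi(k)$. If $\mathbb E\mathbf X_k=\mathbf 0$ for all $k$, then $\mathbb E\|\sum_k\mathbf X_k\|^2\le2\sum_k\mathbb E\|\mathbf X_k\|^2$.*

*Proof:* Assume $K\ge2$, and let $\mathbf A_k(i)=\mathbb E[\mathbf X_k\mid\pi(k)=i]$. Since $\sum_i\mathbf A_k(i)=\mathbf 0$,

$$
\sum_{k\ne l}\mathbb E\langle\mathbf X_k,\mathbf X_l\rangle=\frac1{K(K-1)}\sum_i\Big(\sum_k\|\mathbf A_k(i)\|^2-\Big\|\sum_k\mathbf A_k(i)\Big\|^2\Big).
$$

By Jensen's inequality, this is at most $\frac1{K-1}\sum_k\mathbb E\|\mathbf X_k\|^2$. ∎

For the analysis, let idle clients also compute $\mathbf q_k^{(t)}$ and $\mathbf v_k^{(t)}$ and discard them. Given the past, these vectors are independent across clients and independent of the current slots. Write $\mathbb E_t$ for expectation given everything before round $t$. All second moments below are finite by induction on $t$. Put

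$$
P=\frac nK,\qquad\kappa=\frac Pb\ge1,\qquad\mu=\frac\theta P,\qquad s^2=\frac{\sigma^2}{E_c},\qquad\delta=\eta_c(E_c-1)G+\eta_sE_sG_s.
$$

The choice of $\alpha$ gives $\alpha a=\mu b=\theta/\kappa$. Define

$$
\mathbf e_k^{(t)}=\nabla F_k(\boldsymbol x^{(t)})-\mathbf h_k^{(t)},\qquad\mathbf f_k^{(t)}=\mathbb E_t\mathbf q_k^{(t)},\qquad\mathbf r_k^{(t)}=\mathbf f_k^{(t)}-\mathbf e_k^{(t)}.
$$

Also let $\mathbf y^{(t)}=(\boldsymbol x^{(t)}-\boldsymbol x^{(t+1)})/\gamma$, $Y=\|\mathbf y\|_T$ and $X_k=\|\mathbf e_k\|_T^2+\beta^2\delta^2$.

*Step 1: Memory and noise.* Assumption 3 and Minkowski's inequality give $\mathbb E\|\boldsymbol w_k^{(t,i)}-\boldsymbol x^{(t)}\|^2\le\delta^2$ for $i<E_c$. The vector $\mathbf q_k-\mathbf e_k$ is the sum of two averages. One averages $E_c$ martingale differences and has second moment at most $s^2$. The other averages gradient differences and has second moment at most $\beta^2\delta^2$. Therefore

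$$
\|\mathbf r_k\|_T\le\beta\delta,\qquad\|\mathbf f_k\|_T^2\le2X_k,\qquad\|\mathbf q_k\|_T^2\le3(X_k+s^2).
$$

Suppress $k$ and $t$, and mark time $t+1$ by a prime. By (3) and (4),

$$
\mathbf c=a(\mathbf m+\mathbf f)+\mathbf N,\qquad\mathbf m'=(1-b)\mathbf m+(P-b)\mathbf f+\mathbf M, \tag{9}
$$

where $\mathbb E_t\mathbf N=\mathbb E_t\mathbf M=\mathbf 0$. Contraction and Young's inequality give

$$
\begin{aligned}
\mathbb E_t\|\mathbf m'\|^2&\le(1-P)\|\mathbf m\|^2+(P-b)\,\mathbb E_t\|\mathbf m+\mathbf q\|^2\\
&\le\Big(1-\frac b2\Big)\|\mathbf m\|^2+\frac{2P^2}b\|\mathbf f\|^2+P\,\mathbb E_t\|\mathbf q\|^2.
\end{aligned}
$$

Summing over $t$ yields $\|\mathbf m\|_T^2\le4\kappa^2\|\mathbf f\|_T^2+2\kappa\|\mathbf q\|_T^2$. With $\Omega_k=\kappa^2X_k+\kappa s^2$, it follows that

$$
\|\mathbf m_k\|_T^2+\|\mathbf v_k\|_T^2+\kappa\|\mathbf q_k\|_T^2\lesssim\Omega_k.
$$

The increment $\mathbf m'-\mathbf m$ equals $\mathbf q-\mathbf c$ for a participant that is not reset, $-\mathbf m$ for one that is reset, and zero for an idle client. A variance is at most a second moment, so

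$$
\begin{aligned}
\|\mathbf N_k\|_T^2&\le a\|\mathbf v_k\|_T^2\lesssim a\Omega_k,\\
\|\mathbf M_k\|_T^2&\le2P\|\mathbf q_k\|_T^2+2a\|\mathbf v_k\|_T^2+b\|\mathbf m_k\|_T^2\lesssim b\Omega_k.
\end{aligned}
$$

Since $\mu^2b\le\alpha^2a=\theta^2/(a\kappa^2)$,

$$
\Xi_k:=\frac{\alpha^2\|\mathbf N_k\|_T^2+\mu^2\|\mathbf M_k\|_T^2}\theta\lesssim\frac\theta aX_k+\frac{\theta\Lambda s^2}P. \tag{10}
$$

*Step 2: Tracking error.* Let $\mathbf z=\mathbf e-\mu\mathbf m$ and $\mathbf A=\nabla F_k(\boldsymbol x')-\nabla F_k(\boldsymbol x)$. Then $\|\mathbf A\|_T\le\beta\gamma Y=c_0\theta Y$. From $\mathbf e'=\mathbf e-\alpha\mathbf c+\mathbf A$, (9) and $\alpha a=\mu b$,

$$
\begin{aligned}
\mathbf z'&=\mathbf z-\theta\mathbf f+\mathbf A-\alpha\mathbf N-\mu\mathbf M\\
&=(1-\theta)\mathbf z-\theta(\mu\mathbf m+\mathbf r)+\mathbf A-\alpha\mathbf N-\mu\mathbf M.
\end{aligned} \tag{11}
$$

Apply Lemma 2 to (11) and to the memory recursion in (9). Since $\mu\kappa=\theta/b\le\frac14$,

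$$
\begin{aligned}
\|\mathbf z\|_T&\le\frac{\|\mathbf e^{(0)}\|}{\sqrt{\theta T}}+\mu\|\mathbf m\|_T+\beta\delta+c_0Y+\frac{\alpha\|\mathbf N\|_T+\mu\|\mathbf M\|_T}{\sqrt\theta},\\
\mu\|\mathbf m\|_T&\le\frac14\big(\|\mathbf e\|_T+\beta\delta\big)+\frac{\mu\|\mathbf M\|_T}{2\sqrt\theta}.
\end{aligned}
$$

Insert these bounds into $\|\mathbf e\|_T\le\|\mathbf z\|_T+\mu\|\mathbf m\|_T$ and absorb $\frac12\|\mathbf e\|_T$. This gives

$$
\|\mathbf e\|_T^2\lesssim\frac{\|\mathbf e^{(0)}\|^2}{\theta T}+\beta^2\delta^2+c_0^2Y^2+\Xi. \tag{12}
$$

Combine (10) with (12). Since $\theta/a\le c_0$, the term $(\theta/a)X_k$ is absorbed when $c_0$ is small, leaving

$$
X_k\lesssim\frac{\|\nabla F_k(\boldsymbol w^{(0)})\|^2}{\theta T}+\beta^2\delta^2+c_0^2Y^2+\frac{\theta\Lambda s^2}P. \tag{13}
$$

*Step 3: Averaging over clients.* Let a bar denote the $\mathbf p$-weighted average. The recursions (9) and (11) are linear, with the same coefficients for all clients. Hence (12) also holds for $\bar{\mathbf e}$, with $\Xi$ formed from $\bar{\mathbf N}$ and $\bar{\mathbf M}$.

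Apply Lemma 3 conditionally on the past, adding $K-n$ idle slots. It bounds this $\Xi$ by $2\sum_kp_k^2\Xi_k$. Also, $\|\bar{\mathbf e}^{(0)}\|^2=\|\nabla F(\boldsymbol w^{(0)})\|^2\le2\beta\Delta$. Using (10) and (13),

$$
\|\bar{\mathbf e}\|_T^2\lesssim\frac{\beta\Delta}{\theta T}+\frac Z{aT}+\beta^2\delta^2+c_0^2Y^2+\frac{\theta K\|\mathbf p\|^2\Lambda\sigma^2}{nE_c}. \tag{14}
$$

*Step 4: Descent.* Smoothness and $\beta\gamma\le\frac12$ give

$$
F(\boldsymbol x')\le F(\boldsymbol x)-\frac\gamma2\|\nabla F(\boldsymbol x)\|^2-\frac\gamma4\|\mathbf y\|^2+\frac\gamma2\|\nabla F(\boldsymbol x)-\mathbf y\|^2.
$$

Here $\nabla F(\boldsymbol x)-\mathbf y=\bar{\mathbf e}'-\bar{\mathbf A}-\lambda\mathbf d/\gamma$. Summing over $t$,

$$
\|\nabla F(\boldsymbol x)\|_T^2+\frac{Y^2}2\le\frac{2\Delta}{\gamma T}+3\|\bar{\mathbf e}\|_T^2+3c_0^2Y^2+\frac{3\lambda^2\eta_s^2E_s^2G_s^2}{\gamma^2}.
$$

Substitute (14), and fix $c_0$ so small that the coefficient of $Y^2$ on the right is at most $\frac14$. For an absolute constant $C'$,

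$$
\|\nabla F(\boldsymbol x)\|_T^2+\frac{Y^2}4\le C'\Big(\frac{\beta\Delta}{\theta T}+\frac{\theta K\|\mathbf p\|^2\Lambda\sigma^2}{nE_c}+\frac Z{aT}+\Gamma\Big). \tag{15}
$$

Finally, $\|\nabla F(\boldsymbol w)\|_T^2\le2\|\nabla F(\boldsymbol x)\|_T^2+2\beta^2\delta^2$. The stated value of $\theta$ gives (6). ∎

## Appendix B: Proof of Theorem 2

The notation in Appendices B and C is independent of that in Appendix A. Let $\mathbf u_1,\dots,\mathbf u_J\in\mathbb R^D$ be orthonormal. For $\boldsymbol x\in\mathbb R^D$, put

$$
y_0=5,\qquad y_j=\langle\mathbf u_j,\boldsymbol x\rangle,\qquad\mathbf z_j=\boldsymbol x-\sum_{l=1}^jy_l\mathbf u_l,\qquad I_i(\boldsymbol x)=\max\{0\le l\le i:y_l>1\}.
$$

For $j\ge1$, say that $\boldsymbol x$ is *aligned* with $\mathbf u_j$ if $y_j>\frac12\|\mathbf z_{j-1}\|$.

**Lemma 4.** *There is an absolute constant $C_1\ge1$ with the following property. For each $J\ge1$ there are a radius $R\le\sqrt{C_1J}$ and functions $f_0,\dots,f_J$, where $f_i$ depends on the frame only through $\mathbf u_1,\dots,\mathbf u_i$, such that:*

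*(a) $f_J$ is $C_1$-smooth, $f_J(\mathbf 0)-\inf f_J\le C_1J$, and $\|\nabla f_J\|^2\le C_1J$. Also $\|\nabla f_i-\nabla f_{i-1}\|^2\le C_1/4$, and all $f_i$ coincide where $\|\boldsymbol x\|>2R$.*

*(b) $\|\nabla f_J(\boldsymbol x)\|\ge1$ if $y_J\le1$ or $\|\boldsymbol x\|\ge R$.*

*(c) Let $I=I_J(\boldsymbol x)$. Then $\nabla f_i(\boldsymbol x)=\nabla f_J(\boldsymbol x)$ for all $i>I$. This also holds for $i=I$ if $I\ge1$ and $\boldsymbol x$ is not aligned with $\mathbf u_I$.*

*Proof:* See Appendix C. ∎

*Step 1: The instance.* Translate so that $\boldsymbol w^{(0)}=\mathbf 0$. Set

$$
\rho=\sqrt{\frac{\beta\Delta}{68C_1\sigma^2Q_*}},\qquad J=\lceil66\rho Q_*\rceil+1,\qquad\epsilon^2=\frac{\rho\sigma^2}{C_1}.
$$

For large $C$, condition (7) gives $\rho Q_*\ge1$ and $\rho E_c\le B_{\min}/D\le1$. Hence $J\le68\rho Q_*\le68Q$ and $D\ge2J$.

Draw the frame uniformly at random. Give each query an independent Bernoulli$(\rho)$ coin $\xi$, and call the query *successful* if $\xi=1$. With $f_{-1}=f_0$, define

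$$
\mathbf g_i(\boldsymbol x,\xi)=\nabla f_{I_i(\boldsymbol x)-1}(\boldsymbol x)+\frac\xi\rho\Big(\nabla f_i(\boldsymbol x)-\nabla f_{I_i(\boldsymbol x)-1}(\boldsymbol x)\Big). \tag{16}
$$

The oracle $\mathbf g_J$ is unbiased for $\nabla f_J$. By Lemma 4(c), its bracket is a sum of at most two consecutive differences $\nabla f_i-\nabla f_{i-1}$. Its variance is therefore at most $C_1/\rho$.

Give every client the loss

$$
F(\boldsymbol w)=\frac{C_1\epsilon^2}\beta f_J(\boldsymbol x),\qquad\boldsymbol x=\frac{\beta\boldsymbol w}{C_1\epsilon},
$$

and the oracle $\epsilon\,\mathbf g_J(\boldsymbol x,\xi)$. This loss is $\beta$-smooth, with initial gap at most $C_1^2\epsilon^2J/\beta\le\Delta$ and $\|\nabla F\|^2\le\beta\Delta$. The oracle has variance at most $\sigma^2$. From now on, queries and the output are written in the variable $\boldsymbol x$.

*Step 2: Epochs.* Order all events by round. Within a round, list each client's queries, upload and possible reset, one client at a time.

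We divide this list into epochs. A client is *informed* if it has made a successful query in the current epoch and has not been reset since. Start a new epoch immediately before either of these events:

1. a successful query by an informed client;
2. an upload by an informed client that would bring the total length of such uploads in this epoch above $D/32$ bits.

No client is informed when an epoch starts. The division depends only on the schedule and the coins.

Let $S_i$ count the successful queries made by the same client after query $i$ and before its next reset. Charge each successful query $i$ the amount $\min\{1,32W_i/D+S_i\}$.

Every epoch except the last has total charge at least one. If it ends by rule 1, one of its successful queries has $S_i\ge1$. If it ends by rule 2, its successful queries satisfy $\sum_iW_i>D/32$.

At most $E_cW_i/B_{\min}$ queries can contribute to $S_i$. Given the schedule, $S_i$ is thus independent of $\xi_i$ and has mean at most $\rho E_cW_i/B_{\min}\le W_i/D$. By Jensen's inequality,

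$$
\mathbb E[\#\text{epochs}-1]\le\rho\,\mathbb E\sum_i\min\{1,33W_i/D\}\le33\rho Q_*.
$$

By Markov's inequality, there are at most $J-1$ epochs with probability at least $\frac12$. Fix such a schedule and such coins, and fix the protocol's randomness. Only the frame remains random.

*Step 3: An auxiliary run.* Run the protocol with the queries in epoch $j$ answered by $\mathbf g_j$. Everything up to the end of epoch $j$ is then a function of $\mathbf u_1,\dots,\mathbf u_j$. Assign the output to the last epoch. Define two events for this run:

- $\mathcal B_1$: for some $j$, a query or the output in epoch $j$ has $\|\boldsymbol x\|\le2R$ and $y_l>1$ for some $l>j$.
- $\mathcal B_2$: for some $j$, a query in epoch $j$ is aligned with $\mathbf u_j$, and its client was uninformed just before the query.

We use the spherical cap bound [21, Lemma 2.2]. For a uniform unit vector $\mathbf u\in\mathbb R^d$, a fixed unit vector $\mathbf v$ and $t\ge0$, it states that $\Pr(\langle\mathbf u,\mathbf v\rangle>t)\le e^{-dt^2/2}$.

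Given $\mathbf u_1,\dots,\mathbf u_j$, each later $\mathbf u_l$ is uniform on the unit sphere of their orthogonal complement, a space of dimension at least $D/2$. A union bound gives

$$
\Pr(\mathcal B_1)\le(Q+1)J\,e^{-D/(16R^2)}.
$$

For $\mathcal B_2$, fix $j$ and condition on $\mathbf u_1,\dots,\mathbf u_{j-1}$. This determines every party's state at the start of epoch $j$. Form a string consisting of the uploads of informed clients in epoch $j$, together with the bit $\mathbf 1\{y_j>1\}$ for each unsuccessful query of an uninformed client. Its layout is fixed, and its length is at most $D/32+Q$.

From this string one can replay the PS and all uninformed clients throughout the epoch, without knowing $\mathbf u_j$. Indeed, an unsuccessful query returns $\nabla f_{I_j(\boldsymbol x)-1}(\boldsymbol x)$, which is determined by $\boldsymbol x$, the recorded bit and $\mathbf u_1,\dots,\mathbf u_{j-1}$. After a client makes a successful query, its uploads are read from the string. If it is then reset, its state is blank and its replay resumes.

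All queries relevant to $\mathcal B_2$ in epoch $j$ therefore lie in a set of at most $Q2^{Q+D/32}$ points determined by $\mathbf u_1,\dots,\mathbf u_{j-1}$. Each such point is aligned with $\mathbf u_j$ with conditional probability at most $e^{-D/16}$. Hence

$$
\Pr(\mathcal B_2)\le JQ\,2^{Q+D/32}e^{-D/16}.
$$

Since $J\le68Q$ and $R^2\le68C_1Q$, condition (7) with large $C$ gives $\Pr(\mathcal B_1\cup\mathcal B_2)\le\frac12$.

*Step 4: The true run.* Suppose neither event occurs. We check that every auxiliary answer equals the answer of $\mathbf g_J$. Consider a query in epoch $j$.

If $\|\boldsymbol x\|>2R$, use Lemma 4(a). Otherwise $I_J(\boldsymbol x)=I_j(\boldsymbol x)\le j$, which settles the case $\xi=0$. If $\xi=1$, the client was uninformed by rule 1, so $\boldsymbol x$ is not aligned with $\mathbf u_j$. Lemma 4(c) then gives $\nabla f_j(\boldsymbol x)=\nabla f_J(\boldsymbol x)$, and the answers again agree.

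By induction, the two runs coincide. The last epoch has index below $J$, so the output satisfies $y_J\le1$ or $\|\boldsymbol x\|>2R$. By Lemma 4(b), $\|\nabla F(\hat{\boldsymbol w})\|\ge\epsilon$.

This happens with overall probability at least $\frac14$. Some fixed frame therefore gives $\mathbb E\|\nabla F(\hat{\boldsymbol w})\|^2\ge\epsilon^2/4$, which is the claimed bound. ∎

## Appendix C: Proof of Lemma 4

Fix $C^\infty$ functions on $\mathbb R$, each with a compactly supported derivative, as follows.

- $\chi$ is nonincreasing, equals $1$ on $(-\infty,1]$, and equals $0$ on $[2,\infty)$. Put $\zeta=2(1-\chi)$ and $\psi(t)=1-\chi(t-2)$.
- $V$ is nonincreasing, vanishes on $[4,\infty)$, and has $V'\le-4$ on $[-1,3]$.
- $\omega\ge0$ is supported in $[-2,4]$, is nondecreasing on $(-\infty,3]$, and has $\omega'\ge4$ on $[-1,3]$.
- $\varphi$ is nondecreasing, vanishes on $(-\infty,2]$, and has $\varphi'\ge C_0+5$ on $[3,4]$. The constant $C_0$ is specified below.

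With $s_{j,i}=\sum_{l=j+1}^i\zeta(y_l)^2$, define $H_0=0$ and

$$
H_i(\boldsymbol x)=\sum_{j=1}^i\Big\{-\varphi(y_j)+\psi(y_{j-1})\Big[\big(1-\chi(s_{j,i})\big)V(y_j)-\chi(\|\mathbf z_j\|^2)\,\omega(y_j)\Big]\Big\}. \tag{17}
$$

The $\omega$ term pushes $y_j$ upward when $\mathbf z_j$ is small. The $V$ term does so when a later coordinate is already large. Set

$$
f_i(\boldsymbol x)=f_0(\boldsymbol x)+\chi(\|\boldsymbol x\|^2/R^2)H_i(\boldsymbol x),
$$

where $f_0(\boldsymbol x)=\frac12\|\boldsymbol x\|^2$ for $\|\boldsymbol x\|\le R$, and $f_0(\boldsymbol x)=R\|\boldsymbol x\|-\frac12R^2$ otherwise.

*Proof of (a).* Write

$$
H_i=\sum_{j=1}^i\big[-\varphi(y_j)+\psi(y_{j-1})V(y_j)\big]-\sum_{j=1}^iL_{j,i}, \tag{18}
$$

$$
L_{j,i}=\psi(y_{j-1})\big[\chi(s_{j,i})V(y_j)+\chi(\|\mathbf z_j\|^2)\omega(y_j)\big].
$$

Both $s_{j,i}$ and $\|\mathbf z_j\|^2$ have bounded Hessians, and each has squared gradient norm at most a constant times its value. Since $\chi$ vanishes on $[2,\infty)$, each $L_{j,i}$ has value, gradient and Hessian bounded by an absolute constant.

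The function $L_{j,i}$ vanishes near $\boldsymbol x$ unless $y_{j-1}\ge3$ and $y_l<2$ for all $j<l\le i$. Two indices $j$ and $j'\ge j+2$ cannot both satisfy this, as $l=j'-1$ shows. Thus at most two terms of the second sum in (18) are nonzero near any point.

The first sum has bounded derivatives along each $\mathbf u_l$. Its Hessian is tridiagonal in the frame, with bounded entries. Consequently,

$$
|H_i|=\mathcal O(J),\qquad\|\nabla H_i\|=\mathcal O(\sqrt J),\qquad\|\nabla^2H_i\|_{\rm op}=\mathcal O(1).
$$

By (18), $H_i-H_{i-1}$ has bounded value and gradient. Also, the derivative of $H_J+\sum_j\varphi(y_j)$ along any $\mathbf u_l$ is bounded in magnitude by a constant that does not depend on $\varphi$. This constant is $C_0$.

The cutoff $\chi(\|\boldsymbol x\|^2/R^2)$ has gradient $\mathcal O(1/R)$ and Hessian $\mathcal O(1/R^2)$. For any $R\ge\sqrt J$, the product rule gives $\|\nabla(f_i-f_0)\|\le C_2\sqrt J$ with $C_2$ absolute. It also bounds the Hessian of $f_i-f_0$ and the gradient of $f_i-f_{i-1}$ by absolute constants.

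Take $R=(C_2+1)\sqrt J$. The function $f_0$ is nonnegative, $1$-smooth and $R$-Lipschitz, so (a) follows.

*Proof of (b).* If $\|\boldsymbol x\|\ge R$, then $\|\nabla f_J\|\ge R-C_2\sqrt J\ge1$. Now suppose $\|\boldsymbol x\|<R$ and $y_J\le1$. Near $\boldsymbol x$ we have $f_J=\frac12\|\cdot\|^2+H_J$.

If some $y_l$ lies in $[3,4]$, then $\langle\nabla f_J,\mathbf u_l\rangle\le4-(C_0+5)+C_0=-1$.

Otherwise, let $j$ be the first index with $y_j<3$. Then $y_l>4$ for all $l<j$. Near $\boldsymbol x$, the square brackets in (17) with index below $j$ vanish, $\psi(y_{j-1})=1$, and $\psi(y_j)=0$. The summands with index at least $j+2$ are invariant along $\mathbf u_j$. Hence

$$
\langle\nabla f_J,\mathbf u_j\rangle=y_j-\varphi'(y_j)+\big(1-\chi(s_{j,J})\big)V'(y_j)-\chi(\|\mathbf z_j\|^2)\omega'(y_j).
$$

The last three terms are nonpositive, so the expression is at most $-1$ if $y_j\le-1$. If $-1<y_j<3$, it is at most $3-4=-1$ provided that $\|\mathbf z_j\|\le1$ or that $y_l\ge2$ for some $l>j$.

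In the remaining case, $\|\mathbf z_j\|>1$ and $y_l<2$ for all $l>j$. All summands with index above $j$ then vanish near $\boldsymbol x$. Moving in the direction $\mathbf z_j$ fixes $y_1,\dots,y_j$ and does not decrease $s_{j,J}$ or $\|\mathbf z_j\|$. Since $V,\omega\ge0$ and $\chi$ is nonincreasing, it does not decrease $H_J$. Therefore $\langle\nabla f_J,\mathbf z_j\rangle\ge\|\mathbf z_j\|^2$, and $\|\nabla f_J\|>1$.

*Proof of (c).* The case $I=J$ is trivial, so let $I<i\le J$. For $l>I$ we have $y_l\le1$. Thus $\zeta(y_l)=\zeta'(y_l)=0$, and $\varphi(y_l)$ and $\psi(y_l)$ vanish near $\boldsymbol x$. By (17), $H_i$ has the same value and gradient at $\boldsymbol x$ as

$$
H_I-\psi(y_I)\,\chi(\|\mathbf z_{I+1}\|^2)\,\omega(y_{I+1}).
$$

This expression does not depend on $i$, which proves the first claim.

The subtracted term vanishes near $\boldsymbol x$ unless $y_I\ge3$, $\|\mathbf z_{I+1}\|^2\le2$ and $-2\le y_{I+1}\le1$. For $I\ge1$, these conditions imply $\|\mathbf z_{I-1}\|^2\le y_I^2+6<4y_I^2$, so $\boldsymbol x$ is aligned with $\mathbf u_I$. This proves the second claim. ∎

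## Appendix D: Proof of Corollary 1

*Lower bound.* The states that a client sees at successive participations are independent and identically distributed, with mean budget $B_\Sigma/n$ and reset probability $K_o/n$. If $K_o>0$, Wald's identity shows that the expected number of bits from a participation through the next reset is $B_\Sigma/K_o$. Truncating at time $T$ only reduces this number. Hence

$$
Q_{\rm eff}\le Q_*:=Q\min\Big\{1,\frac{B_\Sigma}{K_oD}\Big\},
$$

where $Q_*=Q$ if $K_o=0$. Since $Q_*\ge QB_{\min}/D$, condition (7) holds for $T\ge T_0$. Theorem 2 gives the lower bound in (8).

*Upper bound.* We build a proportional compressor whose bits are all counted, including those describing the norm. Let $s=\sigma/\sqrt{E_c}$.

If $0<\|\mathbf v_k\|<s$, the client first replaces $\mathbf v_k$ by $s\mathbf v_k/\|\mathbf v_k\|$ with probability $\|\mathbf v_k\|/s$, and by $\mathbf 0$ otherwise. It uses the new vector in its memory update as well. This adds to $\mathbf q_k$ a conditionally centered private noise of norm at most $s$. In Appendix A, only the absolute constant in the bound on $\|\mathbf q_k\|_T^2$ changes.

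Next, round a nonzero $\|\mathbf v\|$ without bias to one of its two neighboring levels in $\{2^js:j\ge0\}$, as in natural compression [22]. The result $\hat r$ satisfies $\mathbb E\hat r^2\le\frac98\|\mathbf v\|^2$, because $3r-2\le\frac98r^2$ for $r\in[1,2]$.

Let $S=\lfloor B/4\rfloor$ and $\nu=S/(2D)$. Let $\operatorname{sgn}_S$ keep the signs of the first $S$ coordinates and set the others to zero. For an independent shared Haar matrix $\mathbf U$, define

$$
\mathcal C(\mathbf v)=\frac{\nu\hat r}{S\mu_D}\mathbf U^{\mathsf T}\operatorname{sgn}_S(\mathbf U\mathbf v),\qquad\mathcal C(\mathbf 0)=\mathbf 0,
$$

where $\mu_D$ is the mean absolute first coordinate of a uniform unit vector. Decomposing a standard Gaussian vector into length and direction gives $\mu_D\ge\sqrt{2/(\pi D)}$. The symmetry argument of Lemma 1 gives $\mathbb E\,\mathcal C(\mathbf v)=\nu\mathbf v$, and

$$
\mathbb E\|\mathcal C(\mathbf v)\|^2\le\nu^2\cdot\frac98\cdot\frac{\pi D}{2S}\|\mathbf v\|^2\le\nu\|\mathbf v\|^2.
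$$

Since $D\ge T$, we have $B_{\min}\ge(B_{\min}/D)T$. For $T\ge T_0$, this gives $B\ge4$, so $\nu\ge B/(16D)$ and $\Lambda\le16(1+K_oD/B_\Sigma)$.

Take $\lambda=0$, choose $\eta_c,\eta_s$ so that $\Gamma\le\beta\Delta/T$, and output a uniformly chosen iterate. Since $Z\le G^2$, Theorem 1 gives the upper bound in (8) plus $\mathcal O(1/T)$. Here and below, $\mathcal O$ may depend on the parameters that determine $T_0$.

It remains to limit the number of norm levels. If some participant has $\|\mathbf v_k^{(t)}\|>Ts$, it sends a reserved symbol and the PS outputs $\boldsymbol w^{(0)}$. Until then, the run agrees with the run that has unlimited levels.

For that run, (13), (15) and Step 1 of Appendix A give $\|\mathbf v_k\|_T^2=\mathcal O(1)$. By Markov's inequality, the reserved symbol is used with probability at most

$$
\sum_k\frac{T\|\mathbf v_k\|_T^2}{T^2s^2}=\mathcal O(1/T).
$$

As $\|\nabla F(\boldsymbol w^{(0)})\|^2\le2\beta\Delta$, this adds $\mathcal O(1/T)$ to the error.

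The norm now takes $\mathcal O(\log T)$ symbols, which fit in $\lfloor B/4\rfloor$ bits for $T\ge T_0$. Together with the signs, an upload uses at most $B/2$ bits. Enlarging $T_0$ absorbs the $\mathcal O(1/T)$ terms into the leading term. ∎

## References

[1] Y. Huh, B. Kim, and W. Choi, "Federated learning enhanced by feature reconstruction for semantic communication module updates of agents," arXiv:2508.03248.

[2] S. U. Stich, J.-B. Cordonnier, and M. Jaggi, "Sparsified SGD with memory," in *NeurIPS*, 2018.

[3] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, "Error feedback fixes SignSGD and other gradient compression schemes," in *ICML*, 2019.

[4] X. Li and P. Li, "Analysis of error feedback in federated non-convex optimization with biased compression," arXiv:2211.14292.

[5] D. K. Redie, R. Arablouei, and S. Werner, "SA-PEF: Step-ahead partial error feedback for efficient federated learning," arXiv:2601.20738.

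[6] I. Fatkhullin, A. Tyurin, and P. Richtárik, "Momentum provably improves error feedback!" arXiv:2305.15155.

[7] Y. Gao, R. Islamov, and S. U. Stich, "EControl: Fast distributed optimization with compression and error control," arXiv:2311.05645.

[8] X. Huang, P. Li, and X. Li, "Stochastic controlled averaging for federated learning with communication compression," arXiv:2308.08165.

[9] "Statistical inference for federated learning with compressed communication and decayed error feedback," arXiv:2612.43280.

[10] Y. Huh, B. Kim, and W. Choi, "Differential privacy in feature reconstruction aided federated learning for agent's semantic communication model update," arXiv:2608.19649.

[11] Y. Chen, J. Bie, H. Qi, and J. Wu, "Adaptive role assignment and controlled feature reconstruction for federated image semantic communication," arXiv:2610.15623.

[12] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," arXiv:1912.02365.

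[13] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[14] Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression," arXiv:2305.07612.

[15] P. Mayekar and H. Tyagi, "Limits on gradient compression for stochastic optimization," arXiv:2001.09032.

[16] J. Acharya, C. L. Canonne, P. Mayekar, and H. Tyagi, "Information-constrained optimization: Can adaptive processing of gradients help?" arXiv:2104.00979.

[17] M. Kim, "Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation," arXiv:2606.00703.

[18] K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik, "Distributed learning with compressed gradient differences," arXiv:1901.09269.

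[19] S. Vargaftik, R. Ben-Basat, A. Portnoy, G. Mendelson, Y. Ben-Itzhak, and M. Mitzenmacher, "DRIVE: One-bit distributed mean estimation," in *NeurIPS*, 2021.

[20] W. Hoeffding, "A combinatorial central limit theorem," *Ann. Math. Statist.*, vol. 22, 1951.

[21] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge Univ. Press, 1997.

[22] S. Horváth, C.-Y. Ho, Ľ. Horváth, A. N. Sahu, M. Canini, and P. Richtárik, "Natural compression for distributed deep learning," arXiv:1905.10988.
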